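# How many matroids does a clique complex need when the greedy ratio is small?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mu(G)$ be the least number of matroids whose intersection is the clique complex of a graph $G$. Kashiwabara, Okamoto & Uno proved that $\mu(G)\le n-1$ for graphs with $n\ge2$ vertices, with equality for $K_1\cup K_{n-1}$. We determine how far this bound can be improved when their example is excluded. For every hereditary class with arbitrarily large members, the maximum of $\mu$ over its $n$-vertex members is either $n-1$, or $(1-1/r+o(1))\,n/(2\log_2 n)$ for an integer $r\ge2$, or $O(n^{1-c})$ for some $c>0$. The first case occurs exactly when the class contains every $K_1\cup K_m$. In particular, for fixed $q\ge2$, the graphs on which the greedy algorithm is a $q$-approximation for the maximum weighted clique problem need $(1-1/q+o(1))\,n/(2\log_2 n)$ matroids in the worst case. For all $2\le q\le n$, this maximum has order $n\log(2+q/\log n)/\log n$. If we bound the degrees of the complement by $\Delta\ge q$ instead of fixing $n$, it has order $\Delta\log q/\log\Delta$.

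**Keywords:** Clique complex, Equivalence covering, Greedy algorithm, Hereditary class, Matroid intersection, Prague dimension

## 1 Introduction

The cliques of a graph $G$ form an independence system, called its clique complex. Let $\mu(G)$ be the least number of matroids whose intersection is this system. By results of Jenkyns [12] and Korte & Hausmann [14], the greedy algorithm approximates the maximum weighted clique problem on $G$ within a factor $\mu(G)$. For this reason, Kashiwabara, Okamoto & Uno [13] proposed $\mu(G)$ as a measure of the difficulty of $G$. They characterized it by partitions into stable sets, and showed that its maximum over graphs with $n\ge 2$ vertices is $n-1$.

Their extremal graph is $K_1\cup K_{n-1}$, on which the greedy algorithm really does lose a factor $n-1$. This leaves two questions. Can the bound be improved for graphs on which the greedy algorithm performs well? If so, how far? We write $\gamma(G)$ for the true worst-case ratio of the greedy algorithm on $G$, and take all logarithms to base 2.

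Our main theorem (Theorem 3.1) covers every hereditary class of graphs. As soon as a class omits one graph $K_1\cup K_m$, the maximum of $\mu$ drops to $O(n/\log n)$, and the lower bound obtained by counting the graphs in the class is correct up to $o(n/\log n)$. For each fixed $q\ge2$, this gives
$$\max\{\mu(G)\mid |V(G)|=n,\ \gamma(G)\le q\}=\Bigl(1-\frac1q+o(1)\Bigr)\frac{n}{2\log n}.$$

We then let $q$ vary. For $2\le q\le n$, the maximum has order $n\log(2+q/\log n)/\log n$ (Theorem 4.1). Thus its order does not change until $q$ passes $\log n$, and it is linear only when $q=n^{\Omega(1)}$. We also treat the other general bound in [13], namely $\mu(G)\le\Delta(\overline G)+1$. Under the conditions $\gamma(G)\le q$ and $\Delta(\overline G)\le\Delta$, where $2\le q\le\Delta$, the best possible bound has order $\Delta\log q/\log\Delta$ (Theorem 5.1).

The parameter has other names. Unless $G$ is complete, $\mu(G)$ is the equivalence covering number of $\overline G$ (see Alon [2]). It differs by at most one from the product, or Prague, dimension of $G$ [9, 16], so our asymptotic results hold for that dimension too. Guo, Patton & Warnke [9] proved the conjecture of Füredi & Kantor that a random graph of constant density has Prague dimension $\Theta(n/\log n)$. Theorem 4.1 extends their upper bound to every graph with clique number $O(\log n)$. For bipartite $G$, the problem is essentially a matrix covering problem, and bounds close to $n/\log n$ are known for problems of this kind [4, 19]. Our contribution in that case is the constant $1/4$.

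The closest earlier work is by Javadi, Maleki & Omoomi [11]. They covered the edges of a claw-free graph of maximum degree $\Delta$ by cliques so that each vertex lies in $O(\Delta/\log\Delta)$ of them, and asked what happens when a larger induced star is excluded. They also gave the counting lower bound for $q=2$. For complete bipartite pieces in an arbitrary graph, Krapivin, Przybocki, Sanhueza-Matamala & Subercaseaux [15] obtained the optimal number $(1/2+o(1))n/\log n$ of pieces per vertex, and a power saving under bounded VC-dimension. These results limit the number of pieces at a vertex. A matroid representation must also sort the pieces into few families of disjoint sets. This is a stronger requirement: line graphs need only two cliques per vertex, but their equivalence covering numbers are unbounded [7]. Our results also answer the question of [11] up to a constant factor (Corollary 5.4).

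The paper is arranged as follows. Section 2 collects notation and tools, and Section 3 proves the main theorem. Section 4 treats a growing greedy ratio, and Section 5 treats complements of bounded degree. Section 6 lists some remaining questions.

## 2 Preliminaries

### 2.1 Graphs

Graphs are finite and simple. We use the theorems of Turán and Vizing, König's edge-coloring theorem for bipartite multigraphs, and Szemerédi's regularity lemma in their standard forms (see [6]). We also use Hakimi's theorem [10]: if every vertex set $X$ of a graph spans at most $d|X|$ edges, then the graph has an orientation with all out-degrees at most $\lceil d\rceil$.

A class $\mathcal G$ of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. We always assume that it has arbitrarily large members. Let $\mathcal G_n$ be the set of its members on $\{1,\dots,n\}$.

Suppose that $\mathcal G$ is not the class of all graphs. Its *index* is the largest $r$ with the following property: for some $0\le a\le r$, the class contains every graph whose vertex set splits into $a$ cliques and $r-a$ stable sets, possibly empty. Alekseev [1] and Bollobás & Thomason [5] proved that the index is a positive integer and that
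$$\log|\mathcal G_n|=\Bigl(1-\frac1r+o(1)\Bigr)\frac{n^2}{2}.\tag{1}$$

### 2.2 Matroids and the greedy ratio

The following characterization is all that we need about matroids.

**Theorem 2.1** ([13, Theorem 3.3]). *For $k\ge1$, we have $\mu(G)\le k$ if and only if there are $k$ partitions of $V(G)$ into stable sets such that every edge of $\overline G$ lies within a class of one of them.*

**Lemma 2.2.** *Every nonempty family $\mathcal A$ of graphs on a fixed set of $n\ge2$ vertices contains a graph $G$ with $\mu(G)\ge \log|\mathcal A|/(n\log n)$.*

*Proof.* The partitions in Theorem 2.1 determine $G$. Hence at most $n^{kn}$ graphs on this set satisfy $\mu(G)\le k$. □

Given non-negative vertex weights, the greedy algorithm scans the vertices by non-increasing weight. It keeps a vertex if that vertex is adjacent to all those kept before. The *greedy ratio* $\gamma(G)$ is the supremum, over nonzero weight functions, of the maximum weight of a clique divided by the weight of the output. The next lemma is a special case of the analysis in [12, 14].

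**Lemma 2.3.** *The ratio $\gamma(G)$ is the least integer $q\ge1$ such that $G$ has no induced $K_1\cup K_{q+1}$.*

*Proof.* Let $q$ be this integer and let $C$ be a clique. Charge each kept vertex of $C$ to itself, and each other vertex of $C$ to an earlier kept vertex not adjacent to it. A kept vertex in $C$ receives one charge, and a kept vertex outside $C$ receives at most $q$. Thus $1\le\gamma(G)\le q$.

If $q\ge2$, take an induced $K_1\cup K_q$. Give weight $1+\varepsilon$ to its isolated vertex, weight $1$ to its other vertices, and weight $0$ to the rest of $G$. This shows that $\gamma(G)\ge q/(1+\varepsilon)$ for all $\varepsilon>0$. □

### 2.3 Coverings of the complement

From now on we put $H=\overline G$ and $V=V(G)$. **Edges, cliques and neighborhoods $N(v)$ refer to $H$ unless stated otherwise.** By Lemma 2.3, the condition $\gamma(G)\le q$ says that no set $N(v)$ contains a stable set of size $q+1$.

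A *round* is a family of pairwise disjoint cliques. For $F\subseteq E(H)$, let $\operatorname{cov}(F)$ be the least number of rounds whose cliques cover $F$. These cliques may also contain edges outside $F$. Theorem 2.1 gives
$$\mu(G)=\max\{1,\operatorname{cov}(E(H))\}.$$
The function $\operatorname{cov}$ is monotone and subadditive, and it has two further properties.

* **(C1)** If $F$ has maximum degree at most $d$, then $\operatorname{cov}(F)\le d+1$. This follows from Vizing's theorem.
* **(C2)** If $F_1,F_2,\dots$ lie within pairwise disjoint vertex sets $X_1,X_2,\dots$, then $\operatorname{cov}(\bigcup_iF_i)\le\max_i\operatorname{cov}(F_i)$. To see this, intersect the cliques used for $F_i$ with $X_i$ and merge the rounds.

When $\gamma(G)\le q$, we put
$$R(t)=\binom{q+t-1}{t-1},\qquad\text{so that}\qquad R(t)\le\min\{t^q,(q+1)^{t-1}\}.$$

**Lemma 2.4.** *Let $\gamma(G)\le q$ and $t\ge1$.*

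1. *Any $R(t)$ vertices with a common neighbor contain a clique of size $t$.*
2. *Every $X\subseteq V$ splits into cliques of size $t$ and a remainder in which each vertex of $H$ has fewer than $R(t)$ neighbors.*

*Proof.* The first statement is the Erdős–Szekeres bound on Ramsey numbers. For the second, take a maximal family of disjoint cliques of size $t$ in $X$, and apply the first statement to the remainder. □

## 3 Hereditary classes and the main theorem

For a hereditary class $\mathcal G$, put $\mu(\mathcal G,n)=\max\{\mu(G)\mid G\in\mathcal G_n\}$.

**Theorem 3.1.** *Let $\mathcal G$ be a hereditary class. If $\mathcal G$ contains $K_1\cup K_m$ for every $m$, then $\mu(\mathcal G,n)=n-1$ for $n\ge2$. Otherwise, let $r$ be its index.*

1. *If $r\ge2$, then $\displaystyle\mu(\mathcal G,n)=\Bigl(1-\frac1r+o(1)\Bigr)\frac{n}{2\log n}$.*
2. *If $r=1$, then $\mu(\mathcal G,n)=O(n^{1-c})$ for some $c>0$ depending on $\mathcal G$.*

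The first assertion follows from [13, Theorem 4.1 and Lemma 4.2]. The lower bound in part 1 follows from (1) and Lemma 2.2. Our task is to show that counting gives the right answer.

Here is the idea. To match Lemma 2.2, nearly every vertex must encode about $\log n$ bits of the graph in nearly every round. We cut $V$ into cliques of logarithmic size and group the other vertices by their neighborhoods in each clique. Such grouping goes back to Lupanov [17]. Longer blocks for sparse parts appear in the work of Nechiporuk [18], and balancing the work by an orientation appears in [15]. The next lemma supplies the step from groups to rounds. It forms the groups during the scheduling, which makes the loss negligible.

Fix a family of pairwise disjoint cliques, called *blocks*. A *request* is a pair $(v,S)$, where $v$ lies in no block and $S$ is a nonempty subset of $N(v)$ contained in one block. We call $v$ its *guest* and $S$ its *pattern*. The *edges* of the request are those between $v$ and $S$.

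**Lemma 3.2.** *Let $\gamma(G)\le q$. Consider a set of requests in which each vertex is the guest of at most $\ell$ requests. Suppose that each block has at most $m$ requests, with at most $P$ distinct patterns, where $P\ge1$. Let $t,\tau$ be positive integers, and put $M=\lfloor\ell+m/t\rfloor+\tau$.*

1. *There are $M$ rounds that cover the edges of all requests, with at most $PR(t)M/\tau$ exceptional requests per block.*
2. *The edges of all requests can be covered by at most $3(\ell+m/t+PR(t))$ rounds.*

*Proof.* A *batch* consists of $t$ requests with a common pattern whose guests form a clique. Its guests and its pattern together form a clique covering the edges of these requests.

In each of $M$ rounds, choose a maximal collection of batches of unserved requests with distinct blocks and disjoint sets of guests, and serve these batches. The corresponding cliques are disjoint. Call a guest or a block *idle* in a round if no chosen batch uses it. A guest is used in at most $\ell$ rounds, and a block in at most $m/t$ rounds. Hence, for each request, there are at least $\tau$ rounds in which both its guest and its block are idle.

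Fix a block $Q$, and let $u$ be the number of its requests that are never served. Consider a round in which $Q$ is idle. For each pattern, fewer than $R(t)$ of these $u$ requests have an idle guest, since otherwise Lemma 2.4 would give a further batch. Double counting yields $u\tau\le MPR(t)$. This proves part 1.

For part 2, take $\tau=\lfloor\ell+m/t\rfloor+1$. At most $2PR(t)$ requests per block remain. Regard them as the edges of a bipartite multigraph between guests and blocks. A matching in this multigraph can be served in one round, using the cliques $S\cup\{v\}$. By König's theorem, at most $\max\{\ell,2PR(t)\}$ further rounds are needed, and the stated bound follows. □

The second lemma shows that the edges meeting a small vertex set are cheap to cover.

**Lemma 3.3.** *Let $G$ have $n\ge2$ vertices, let $\gamma(G)\le q$, and let $1\le s\le t$ be integers. Suppose that for each $Q\subseteq V$ with $|Q|\le s$, the sets $N(v)\cap Q$ with $v\notin Q$ take at most $P$ values. (The choice $P=2^s$ is always valid.) Then, for every $W\subseteq V$, the edges with an end in $W$ can be covered by*
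$$O\Bigl(\frac{|W|}{s}+\frac nt+PR(t)\log n\Bigr)$$
*rounds, where the implied constant is absolute.*

*Proof.* Let $A,B\subseteq V$ be disjoint. Split $A$ into cliques of size $s$ and a remainder as in Lemma 2.4. Use these cliques and the single vertices of the remainder as blocks. For each $v\in B$ and each block $Q$ meeting $N(v)$, make the request $(v,N(v)\cap Q)$. Lemma 3.2 applies with $\ell=|A|/s+R(s)$ and $m=|B|$. Thus the edges between $A$ and $B$ need at most
$$3\bigl(|A|/s+|B|/t+2PR(t)\bigr)\tag{2}$$
rounds. This handles the edges between $W$ and $V\setminus W$.

Let $f(w)$ be the maximum of $\operatorname{cov}(E(H[X]))$ over sets with $|X|\le w$. Halving $X$ and using (C2) and (2), we obtain
$$f(1)=0,\qquad f(2^j)\le f(2^{j-1})+3\bigl(2^j/s+2PR(t)\bigr).$$
Therefore $f(|W|)\le12|W|/s+6PR(t)\lceil\log n\rceil$, which handles the edges within $W$. □

The third lemma is a standard application of regularity. Call a pair of disjoint vertex sets *$\delta$-pure* if its edge density is less than $\delta$ or greater than $1-\delta$.

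**Lemma 3.4.** *Let $\mathcal G$ have index $r$, and let $0<\delta<1/2$. There is $k_1$ with the following property. Every sufficiently large $G\in\mathcal G$ admits a partition $V_1,\dots,V_k$, with $1/\delta\le k\le k_1$ and sizes differing by at most one, and an oriented graph $D$ on $\{1,\dots,k\}$ such that:*

1. *all out-degrees of $D$ are at most $(1-1/r)k/2+1$;*
2. *among the pairs $\{i,j\}$ of distinct indices not joined in $D$, all but at most $\delta k^2$ give $\delta$-pure pairs $(V_i,V_j)$.*

*Proof.* By (1), we can fix $a$ such that
$$|\mathcal G_{(r+1)a}|<2^{\binom{r+1}{2}a^2}.\tag{3}$$
Take an equitable $\xi$-regular partition with at least $1/\delta$ parts, where $\xi\le\delta$ is sufficiently small in terms of $\delta,r,a$. Join $i$ and $j$ if $(V_i,V_j)$ is $\xi$-regular and not $\delta$-pure. Property 2 holds.

Suppose that $r+1$ indices are pairwise joined. Cut each corresponding part into $a$ nearly equal pieces. Pieces from different parts form $2a\xi$-regular pairs with densities in $[\delta/2,1-\delta/2]$. By the induced embedding lemma [3, Lemma 3.2], applied with the edges within the parts deleted, we can choose one vertex from each piece so as to realize any prescribed adjacencies between different parts. Distinct prescriptions give distinct members of $\mathcal G_{(r+1)a}$, contrary to (3).

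The graph on the indices is therefore $K_{r+1}$-free. By Turán's theorem, a set $X$ of indices spans at most $|X|(1-1/r)k/2$ edges. Hakimi's theorem gives the orientation. □

*Proof of Theorem 3.1.* It remains to prove the two upper bounds. Fix $q\ge1$ with $K_1\cup K_{q+1}\notin\mathcal G$. Then $\gamma(G)\le q$ for every $G\in\mathcal G$.

We begin with part 1. Put $\alpha=(1-1/r)/2$ and fix an integer $L\ge2$. We show that every $G\in\mathcal G_n$, for $n$ sufficiently large, satisfies
$$\mu(G)\le\bigl(\alpha+O(1/L)\bigr)\frac n{\log n},\tag{4}$$
with an absolute implied constant. Since $L$ is arbitrary, this suffices.

Choose $0<\beta<1/2$ with $h(\beta)\le1/L$, where $h$ is the binary entropy function. Apply Lemma 3.4 with $\delta=\beta/L^4$, and note that $k\ge L$. Put
$$s=\lfloor(1-1/L)\log n\rfloor,\qquad b=Ls,\qquad t=\lceil\log^2n\rceil.$$
For large $n$ we have $R(b)\le R(t)\le t^q=n^{o(1)}$. Hence Lemma 3.3 gives, for every $X\subseteq V$,
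$$\operatorname{cov}(\text{edges meeting }X)=O(|X|/s)+o(n/s).\tag{5}$$

*Step 1: the blocks.* Split each $V_j$ into pieces $V_j^1,\dots,V_j^L$ of size at most $n/(kL)+2$. The sets $U_p=\bigcup_jV_j^p$, for $1\le p\le L$, are the *slices*. Each has size at most $n/L+2k$.

Use Lemma 2.4 to split each $V_j^p$ into cliques of size $b$, called *long blocks*, and a remainder. Each vertex of a remainder forms a *singleton block*. Cut every long block into $L$ *segments* of size $s$.

*Step 2: exceptional vertices.* Let $v\in V_i$, and let $Q\subseteq V_j$ be a long block not containing $v$. Call $(v,Q)$ *mixed* if
$$\beta b<|N(v)\cap Q|<(1-\beta)b.$$
Call it *bad* if it is mixed and $i,j$ are not joined in $D$. This includes the case $i=j$.

At most $k+2\delta k^2\le3\delta k^2$ ordered pairs $(i,j)$ have $i=j$ or are exceptions to property 2 of Lemma 3.4. Each contributes at most $(2n/k)^2/b$ bad pairs. A mixed pair accounts for more than $\beta b$ edges and more than $\beta b$ non-edges. So an ordered $\delta$-pure pair $(V_i,V_j)$ contributes at most $\delta|V_i||V_j|/(\beta b)$ bad pairs. Their total number is at most
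$$\frac{12\delta n^2}{b}+\frac{\delta n^2}{\beta b}\le\frac{13n^2}{L^4b}.$$
Let $W$ be the set of vertices $v$ that occur in more than $n/(L^2b)$ bad pairs $(v,Q)$. Then $|W|\le13n/L^2$.

*Step 3: the requests.* We run $L$ phases. Phase $p$ uses the blocks within $U_p$ and the guests in $V\setminus(U_p\cup W)$. For a guest $v\in V_i$ and a block $Q\subseteq V_j^p$ meeting $N(v)$, we proceed as follows.

* If $Q$ is a singleton block, or $(v,Q)$ is not mixed, make the request $(v,N(v)\cap Q)$.
* If $(v,Q)$ is mixed, and either it is bad or $i\to j$ is an arc of $D$, make the request $(v,N(v)\cap Z)$ for every segment $Z$ of $Q$ meeting $N(v)$.
* Otherwise, make no request.

The last case occurs only when $j\to i$ is an arc, and $D$ has no pair of opposite arcs. Thus every edge that avoids $W$ and joins different slices belongs to a request in some phase.

In one phase, the number of requests of a guest is at most
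$$kR(b)+\frac{n/L+2k}{b}+L\cdot\frac{n}{L^2b}+(\alpha k+1)\frac{n/(kL)+2}{s}.$$
The four terms account for singleton blocks, pairs that are not mixed, bad pairs, and arcs of $D$. For large $n$, their sum is at most
$$\ell=\Bigl(\alpha+\frac4L\Bigr)\frac n{Ls}.$$
Each block has at most $m=Ln$ requests. By the bound $\sum_{i\le\beta b}\binom bi\le2^{h(\beta)b}\le2^s$, it has at most $P=(L+2)2^s$ patterns.

Apply part 1 of Lemma 3.2 with $\tau=\lceil n/t\rceil$ in each phase. Together the phases use
$$\Bigl(\alpha+\frac4L+o(1)\Bigr)\frac ns\tag{6}$$
rounds. They leave at most $n^{1-1/L+o(1)}$ requests per block unserved. There are at most $n$ blocks, and a request has at most $b$ edges. So the set $F$ of edges of unserved requests has size at most $n^{2-1/L+o(1)}$.

*Step 4: the remaining edges.* Let $W'$ be the set of vertices whose degree in $F$ exceeds $n/t$. Then $|W'|\le2t|F|/n=o(n)$. Every edge still uncovered is of one of three kinds.

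* The edges of $F$ avoiding $W'$ need $o(n/s)$ rounds, by (C1).
* The edges meeting $W\cup W'$ need $O(n/(L^2s))$ rounds, by (5).
* The edges within the slices need $O(n/(Ls))$ rounds altogether, by (5) and (C2).

Adding these to (6) proves (4).

Now we prove part 2. By (1), there is $a$ with $|\mathcal G_{2a}|<2^{a^2}$. Put $d=a+\lceil\log a\rceil$, and let $G\in\mathcal G_n$. Suppose that there is a set $Z$ of $d$ vertices all of whose subsets have the form $N(v)\cap Z$ with $v\notin Z$. Fix $A\subseteq Z$ of size $a$. Each subset of $A$ then equals $N(v)\cap A$ for at least $a$ vertices $v\notin Z$. Hence all $2^{a^2}$ adjacency patterns between $A$ and a list of $a$ further distinct vertices occur. This contradicts the choice of $a$.

The Sauer–Shelah lemma states that a family of subsets of an $s$-element set which shatters no $d$-element set has at most $\sum_{i<d}\binom si$ members. So Lemma 3.3 applies with $P=(s+1)^d$. Take $W=V$, $c=1/(d+q+2)$ and $s=t=\lfloor n^c\rfloor$. We obtain
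$$\mu(G)=O\bigl(n/s+(s+1)^ds^q\log n\bigr)=O(n^{1-c}).\qquad\square$$

**Corollary 3.5.** *Fix an integer $q\ge2$. The maximum of $\mu(G)$ over $n$-vertex graphs with $\gamma(G)\le q$ is*
$$\Bigl(1-\frac1q+o(1)\Bigr)\frac n{2\log n}.$$
*The same formula holds for $K_{q+1}$-free graphs $G$ and for $q$-colorable graphs $G$.*

*Proof.* All three classes are hereditary, contain every $q$-colorable graph, and omit $K_1\cup K_{q+1}$. The last graph splits into $q+1$ stable sets. It also splits into a clique and a single vertex, which counts as either a clique or a stable set. Hence each class has index $q$. □

## 4 An extremal problem for a growing greedy ratio

We now allow $q$ to depend on $n$.

**Theorem 4.1.** *For integers $2\le q\le n$, the maximum of $\mu(G)$ over $n$-vertex graphs with $\gamma(G)\le q$ is*
$$\Theta\Bigl(\frac{n\log(2+q/\log n)}{\log n}\Bigr),$$
*with absolute implied constants.*

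Write $\lambda=\log(2+q/\log n)$, so that $\lambda\ge1$. We start with the lower bound. For large $q$, the example keeps the isolated vertex of $K_1\cup K_{n-1}$ and replaces the complete graph by a Ramsey graph, obtained by the usual random construction of Erdős.

**Lemma 4.2.** *For $2\le q\le n$, some $n$-vertex graph $G$ has $\gamma(G)\le q$ and $\mu(G)=\Omega(n\lambda/\log n)$.*

*Proof.* If $q\le16\log n$, then $\lambda$ is bounded. Apply Lemma 2.2 to the $2^{\lfloor n^2/4\rfloor}$ bipartite graphs $G$ with a fixed balanced bipartition. All of them have $\gamma(G)\le2$.

Otherwise, put
$$p=\frac{4\log n}{q}<\frac14,\qquad w=\Bigl\lceil\frac{4\log n}{\log(1/p)}\Bigr\rceil.$$
Consider a random graph on $n-1$ vertices with edge probability $p$. The expected numbers of stable sets of size $q+1$ and of cliques of size $w+1$ are at most
$$(ne^{-pq/2})^{q+1}\le n^{-q-1}\qquad\text{and}\qquad(np^{w/2})^{w+1}\le n^{-w-1}.$$
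Hence some outcome has neither. Add a vertex adjacent to all others, and call the result $H$. It has no stable set of size $q+1$, so $G=\overline H$ satisfies $\gamma(G)\le q$.

A round covers at most $w$ edges at the added vertex, so $\mu(G)\ge(n-1)/w$. Since $1/p\le n$, we have $w\le5\log n/\log(1/p)$. Since $(x/4)^3\ge2+x$ for $x\ge16$, we have $\log(1/p)\ge\lambda/3$. Therefore $\mu(G)\ge(n-1)\lambda/(15\log n)$. □

*Proof of Theorem 4.1.* For the upper bound, put $\sigma=\log n/(32\lambda)$. If $\sigma<1$, then the bound $\mu(G)\le n-1$ suffices. Otherwise, let $s=\lfloor\sigma\rfloor\ge\sigma/2$. Then
$$1+q/s\le1+64\lambda(2^\lambda-2)\le64\cdot4^\lambda,$$
and consequently
$$2^sR(s)\le2^s\binom{q+s}{s}\le\bigl(2e(1+q/s)\bigr)^s\le2^{11\lambda s}\le\sqrt n.$$
Lemma 3.3 with $W=V$ and $t=s$ gives $\mu(G)=O(n/s+\sqrt n\log n)=O(n\lambda/\log n)$. □

By Lemma 2.3, $\gamma(G)$ is at most the clique number of $G$. This gives the extension of [9] mentioned in the introduction.

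**Corollary 4.3.** *If an $n$-vertex graph $G$ has clique number $O(\log n)$, then $\mu(G)$ and the Prague dimension of $G$ are $O(n/\log n)$.*

## 5 Complements of bounded degree

In this section the number of vertices is unrestricted. The dependence on $q$ differs from that in Theorem 4.1: the factor $\log q$ is present even when $q\le\log\Delta$.

**Theorem 5.1.** *For integers $2\le q\le\Delta$, the maximum of $\mu(G)$ over graphs with $\gamma(G)\le q$ and $\Delta(\overline G)\le\Delta$ is $\Theta(\Delta\log q/\log\Delta)$, with absolute implied constants.*

Again we give the examples first.

**Lemma 5.2.** *For $2\le q\le\Delta$, some graph $G$ with $\gamma(G)\le q$ and $\Delta(\overline G)\le\Delta$ has $\mu(G)\ge\Delta\log q/(64\log\Delta)$.*

*Proof.* Put $d=\lfloor(\Delta+1)/3\rfloor\ge\Delta/4$ and $w=2\lfloor q/2\rfloor\ge\sqrt q$. Take disjoint sets $A,B$ of size $dw$. On each of them, let $H$ be a fixed disjoint union of $w/2$ cliques of size $2d$. Also fix partitions of $A$ and of $B$ into $d$ groups of size $w$. Between every group of $A$ and every group of $B$, insert an arbitrary perfect matching.

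Each resulting graph $H$ is regular of degree $3d-1\le\Delta$. Its vertex set is a union of $w\le q$ cliques, so $\gamma(\overline H)\le q$. There are $(w!)^{d^2}\ge w^{wd^2/2}$ such graphs, on $2dw\le\Delta^2$ vertices. By Lemma 2.2, one of them satisfies
$$\mu(\overline H)\ge\frac{d\log w}{8\log\Delta}\ge\frac{\Delta\log q}{64\log\Delta}.\qquad\square$$

For the upper bound, fix $G$ as in Theorem 5.1. By (C1), we may assume that $\Delta$ exceeds a large absolute constant and that $q\le\Delta^{1/50}$. Let $J$ be the least integer with $q^J\ge\log^2\Delta$. Then $q^J\le\Delta^{1/40}$. For $1\le j\le J$, put
$$s_j=\Bigl\lfloor\frac{\log\Delta}{20j\log q}\Bigr\rfloor\ge\frac{\log\Delta}{40j\log q}\ge1.$$
We have $R(s_j)\le q^{2s_j}\le\sqrt\Delta$.

If $q\ge\sqrt{\log\Delta}$, then $J\le4$, and we put $t=s_1$. Otherwise we put $t=\lceil\log^2\Delta\rceil$, and use $R(t)\le t^q$ and $J\le2\log\log\Delta+1$. In both cases,
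$$R(t)\le\sqrt\Delta\qquad\text{and}\qquad J/t=O(\log q/\log\Delta).\tag{7}$$

Let $F$ be an oriented set of edges of $H$. A *$j$-bundle* in $F$ is a pair $(S,T)$ of disjoint cliques of $H$, with $|S|=s_j$ and $|T|=t$, such that $F$ contains every arc from $T$ to $S$. In particular, $S\cup T$ is a clique. We find bundles by dependent random choice (see Fox & Sudakov [8]).

**Lemma 5.3.** *Let $1\le j\le J$. If a nonempty set $X$ spans at least $\Delta|X|/q^j$ arcs of $F$, then $X$ contains a $j$-bundle in $F$.*

*Proof.* Restrict $F$ to $X$, and write $s=s_j$ and $d=\Delta/q^j\ge2q$. Let $d_v$ be the out-degree of $v$. By Turán's theorem, the out-neighborhood of $v$ contains at least $d_v^2/q-d_v$ ordered pairs that are adjacent in $H$. By convexity, there are at least $|X|d^2/(2q)$ triples $(v,w,u)$ with $v\to w$, $v\to u$ and $wu\in E(H)$.

Some $w$ is the middle entry of at least $d^2/(2q)$ triples. Thus $Y=N(w)\cap X$ spans at least $p\Delta^2$ arcs, where $p=q^{-2j-2}$. Add isolated dummy vertices to make $|Y|=\Delta$.

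Choose $2s$ vertices of $Y$ independently and uniformly, and let $U$ be their common out-neighborhood in $Y$. By convexity,
$$\mathbb E|U|\ge p^{2s}\Delta\ge q^{-8js}\Delta\ge\Delta^{3/5}.$$
Call an $s$-element subset of $Y$ *poor* if it has fewer than $\sqrt\Delta$ common in-neighbors in $Y$. A poor set lies in $U$ with probability at most $\Delta^{-s}$. So the expected number of poor sets in $U$ is at most one. Deleting a vertex from each of them leaves, for some outcome, a set of at least $\Delta^{3/5}-1\ge\sqrt\Delta$ vertices with no poor subset.

This set contains no dummy vertex, so it lies in $N(w)$. By Lemma 2.4, it contains a clique $S$ of size $s$. The common in-neighbors of $S$ number at least $\sqrt\Delta\ge R(t)$, so they contain a clique $T$ of size $t$. □

*Proof of Theorem 5.1.* We construct oriented edge sets $F_0,\dots,F_J$ such that $F_j$ has out-degrees at most $3\Delta/q^j$ and contains every edge not covered in the first $j$ stages. Let $F_0$ be any orientation of $E(H)$.

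In stage $j$, put
$$M_j=\Bigl\lceil\frac{3\Delta}{q^{j-1}s_j}+\frac\Delta t\Bigr\rceil$$
and run $4M_j$ rounds. In each round, choose a maximal collection of vertex-disjoint $j$-bundles in the unused arcs of $F_{j-1}$. The round consists of the cliques $S\cup T$, and the arcs from $T$ to $S$ are marked as used. A vertex spends $s_j$ outgoing arcs when it lies in $T$, and $t$ incoming arcs when it lies in $S$. Hence it is used in at most $M_j$ rounds.

Let $F_j$ be the set of arcs never used, and let $X\subseteq V$. By maximality and Lemma 5.3, the vertices of $X$ that are idle in a given round span at most $\Delta|X|/q^j$ arcs of $F_j$. Both ends of any arc are idle together in at least half of the rounds. Therefore $X$ spans at most $2\Delta|X|/q^j$ arcs of $F_j$. By Hakimi's theorem, we can reorient $F_j$ with out-degrees at most $\lceil2\Delta/q^j\rceil\le3\Delta/q^j$.

By (7), the number of rounds in all stages is
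$$O\Bigl(\frac{\Delta\log q}{\log\Delta}\sum_{j\ge1}\frac j{q^{j-1}}+\frac{J\Delta}t\Bigr)=O\Bigl(\frac{\Delta\log q}{\log\Delta}\Bigr).$$

It remains to cover $F_J$, whose out-degrees are at most $d=3\Delta/\log^2\Delta$. Put $s=s_1$. For every vertex $u$, choose a maximal family of disjoint cliques of size $s$ among its in-neighbors. Add $u$ to each of these cliques, and call $u$ its *center*. Fewer than $R(s)\le\sqrt\Delta$ in-neighbors of $u$ are left over. By (C1), the arcs from all left-over in-neighbors need at most $d+\sqrt\Delta+1$ rounds.

Each vertex is the center of at most $\Delta/s$ of the chosen cliques, and a non-central vertex of at most $d$. If two of them intersect, then they have the same center, or one contains a non-central vertex of the other. So their intersection graph has an orientation with out-degrees at most $\Delta/s+(s+1)d$. It therefore has a proper coloring with at most
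$$2\bigl(\Delta/s+(s+1)d\bigr)+1=O(\Delta\log q/\log\Delta)$$
colors. Each color class is a round. Together with Lemma 5.2, this proves the theorem. □

The *local clique cover number* of $H$ is the least $k$ such that some edge cover of $H$ by cliques uses each vertex at most $k$ times. The case $q=2$ of the following statement is due to Javadi, Maleki & Omoomi [11].

**Corollary 5.4.** *For $2\le q\le\Delta$, the largest local clique cover number of a graph with maximum degree at most $\Delta$ and no induced $K_{1,q+1}$ is $\Theta(\Delta\log q/\log\Delta)$.*

*Proof.* The local clique cover number of $H$ is at most $\mu(\overline H)$, which gives the upper bound.

A minimal clique cover of an $n$-vertex graph has fewer than $n^2$ members. Number them, and list at each vertex the members containing it, repeating entries if necessary. This shows that at most $n^{2kn}$ graphs on a fixed $n$-element set have no isolated vertex and local clique cover number at most $k$. The family in Lemma 5.2 now gives the lower bound, with the constant halved. □

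## 6 Concluding remarks

Within hereditary classes, the graphs $K_1\cup K_m$ of [13] are the only obstacle to a sublinear matroid representation. Once one of them is excluded, counting determines the number of matroids up to $o(n/\log n)$. Theorems 4.1 and 5.1 determine, up to constant factors, how far the bounds $n-1$ and $\Delta(\overline G)+1$ can be improved for a given greedy ratio.

We leave three questions open. First, the leading constants in Theorems 4.1 and 5.1 are not determined here, apart from the case of fixed $q$ in Corollary 3.5. Second, we do not know the best exponent in part 2 of Theorem 3.1 for a given class. Third, our lower bounds are not explicit. It would be interesting to construct graphs with bounded greedy ratio whose clique complexes need $\Omega(n/\log n)$ matroids.
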